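# *Magic: the Gathering* is Harder than Arithmetic with One Simultaneous Move Left

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Magic: the Gathering* is a trading card game whose rules can carry out computations. Biderman (2020) showed that playing it optimally is at least as hard as true arithmetic, and judged it implausible that non-arithmetic behaviour could arise within finitely many game actions. We show that for optimal randomised play, one move is enough. In our positions each player secretly names one number, and the game ends within an absolute constant number of spell and ability resolutions. For these positions, deciding whether the first player has a mixed strategy that guarantees winning probability $1/2$ is $\Sigma^1_1$-complete. In one of them her unique optimal strategy is Turing equivalent to true arithmetic. In another she has optimal strategies, but none is hyperarithmetic. For forced wins, we show that mate-in-$n$ is $\Sigma^0_{2n-1}$-hard even when the game must be over after $O(n)$ resolutions. All positions are reachable with 60-card Legacy decks. As in earlier work, we put no physical limit on numbers, tokens or time.

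## 1 Introduction

### 1.1 Background

*Magic: the Gathering* (*Magic* for short) is a card game published by Wizards of the Coast. Churchill, Biderman, and Herrick (2019) [4] built a Turing machine inside it that runs without any decisions by the players. Biderman (2020) [1] called a position with no decisions left an *end game*, counted reaching a won end game as mate, and let the players feed numbers to the machine. This gave the following result.

**Theorem 1 (Biderman).** *With mate understood in terms of end games, the mate-in-$n$ problem is $\Delta^0_n$-hard. Deciding whether a winning strategy exists is at least as hard as $\emptyset^{(\omega)}$.*

Two resources are unbounded here. The moves supply the quantifiers, and the forced steps after the last move supply the computation. Biderman conjectures that $\emptyset^{(\omega)}$ is the exact answer, and supports this with the view that finitely many game actions are unlikely to produce anything non-arithmetic.

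We ask how much hardness remains when both resources are bounded. In an *$n$-move position* each player has at most $n$ decisions left. The *length* of a position is the largest number of spells and abilities that can resolve before the game is actually over. The players are Alice and Bob. We first remove the Turing machine.

**Theorem 2.** *There is a constant $C$ such that, for every $n\ge1$, deciding whether Alice can force a win from an $n$-move position of length at most $Cn$ is $\Sigma^0_{2n-1}$-hard.*

In particular, mate-in-one is undecidable in its traditional sense. But *Magic* has secret choices, so playing optimally generally means randomising. Our main theorem shows that this makes a single move harder than all of arithmetic.

**Theorem 3.** *There are a constant $N$ and a computable sequence of one-move positions $G_e$, each of length at most $N$, such that*
$$\{e:\text{Alice has a mixed strategy in }G_e\text{ that wins with probability at least }\tfrac12\text{ against every reply}\}$$
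*is $\Sigma^1_1$-complete. Every $G_e$ has value $1/2$, so this is also the set of $e$ for which Alice has an optimal strategy. The positions involve no chance events and no draws, and their boards and stacks differ only in the number of counters on one creature.*

A $\Sigma^1_1$-complete set is not computable from $\emptyset^{(\omega)}$, or from $\emptyset^{(\alpha)}$ for any computable ordinal $\alpha$. The optimal strategies are also complicated when they do exist.

**Theorem 4.** *For every computable ordinal $\alpha$ there is an $e$ such that Alice has exactly one optimal mixed strategy in $G_e$, and an oracle computes this strategy if and only if it computes $\emptyset^{(\alpha)}$. There is also an $e$ such that Alice has optimal mixed strategies in $G_e$, but no hyperarithmetic one.*

### 1.2 Previous Work

The closest work is [1, 4], together with Yin and Churchill (2024) [14], who embed a programming language with player input in *Magic*. All three rely on computations of unbounded duration. Secret numbers already appear in [4], which credits Fortanely with the observation that **Menacing Ogre** can turn *Magic* into a contest to name the larger number.

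Hardness beyond arithmetic is known for other concrete games when play can last arbitrarily long. Nicolosi, Pisciotta, and Bresolin (2026) [10] show that checking whether a given strategy wins in Yu-Gi-Oh! is $\Pi^1_1$-complete, assuming computable rules and finite turns, and they expect their method to transfer to *Magic*. Bolan and Tsevas [2] show that winning infinite chess with finitely many pieces is $\Pi^1_1$-complete. Long play is essential in chess, since Brumleve, Hamkins, and Schlicht (2012) [3] proved its mate-in-$n$ problem decidable.

Short abstract games with non-computable winning strategies go back to Rabin (1957) [11]. Jones (1982) [7] used Diophantine equations to referee such games with polynomials, and we borrow that idea. Holzman [5] studies when infinite win-lose matrix games satisfy the minimax theorem. Our reduction also uses Kleene's computable trees and the standard description of a measure on a tree as a flow.

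### 1.3 Our Contribution

To our knowledge, Theorem 3 is the first result showing that optimal play in a real game is non-arithmetic on positions of bounded length. It has two ingredients. One is a way to make a prepared stack of spells add, subtract, multiply and shift arbitrary numbers, with a constant number of resolutions per operation. The other is a matrix game, computable with these operations alone, whose optimal strategies encode the paths through a given tree.

The theorem cannot be pushed higher on positions that always terminate, provided the rules are arithmetically definable: we prove a matching $\Sigma^1_1$ upper bound under that assumption. Under the same assumption, *forced* wins with a bounded number of moves in such positions are arithmetic. So Biderman's intuition about finitely many game actions holds for forced wins and fails for optimal play. Her conjecture in its literal form concerns forced wins of unbounded length, and we do not decide it. None of our lower bounds uses the assumption.

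### 1.4 Overview

Section 2 fixes conventions and introduces shift programs. Section 3 implements them in *Magic*. Section 4 proves Theorems 2–4 and the upper bounds. Section 5 gives a deck that reaches our positions, and Section 6 lists open questions. Appendix A summarises the rules we use.

## 2 Preliminaries

As in [1, 4], numbers are written in binary, there is no clock, and the supply of tokens and counters is unlimited. In the same spirit, a player told to hide some items may hide any positive number of them. Nobody concedes.

A *move* is a decision with at least two options. We do not count the ordering of interchangeable objects, such as identical tokens or identical replacement effects, since every order has the same result. Length counts resolutions. One resolution may create many tokens or be modified by many replacement effects, so bounded length does not mean bounded bookkeeping.

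In our one-move positions, a *mixed strategy* is a probability distribution on the number a player names. Its *guarantee* is the infimum of its winning probability over all replies. It is *optimal* if no strategy has a larger guarantee. The position has *value* $1/2$ if, for each player, the supremum of the guarantees is $1/2$. An oracle *computes* a mixed strategy if it computes its probabilities to any requested precision.

A *tree* is a nonempty set of finite sequences from $\mathbb N=\{0,1,\dots\}$ that is closed under prefixes. A *path* is always infinite. We use three classical facts.

* **(F1)** For every recursively enumerable relation $R(\bar w)$ there is an integer polynomial $Q$ such that $R(\bar w)$ holds if and only if $Q(\bar w,\bar x)=0$ for some $\bar x\in\mathbb N^k$. This is the Davis–Putnam–Robinson–Matiyasevich theorem [8].
* **(F2)** There is a uniformly decidable sequence of trees $T_e$ such that every computable tree has the same paths as some $T_e$, and $\{e:T_e\text{ has a path}\}$ is $\Sigma^1_1$-complete (Kleene; see [12]).
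* **(F3)** For each computable ordinal $\alpha$, some computable tree has exactly one path, and that path is Turing equivalent to $\emptyset^{(\alpha)}$ [6, 12]. Some computable tree has paths but no hyperarithmetic path (Kleene; see [12]).

We may assume that every $T_e$ contains sequences of every length. Adding all nonempty $\sigma$ with $|\sigma|\le\sigma(0)$ achieves this and creates no new path.

### 2.1 Shift Programs

Write $y\ominus x=\max(y-x,0)$.

**Definition 1.** A *shift program* has inputs in $\mathbb N$ and a finite list of instructions, each executed once. An instruction assigns to a new variable either a constant or one of
$$x+y,\qquad y\ominus x,\qquad xy,\qquad y\,2^x,\qquad \lfloor y/2^x\rfloor,$$
where $x$ and $y$ are inputs or earlier variables. The last variable is the output.

Shift programs can test $x\le y$, whose indicator is $1\ominus(x\ominus y)$. They can combine tests, using products for "and" and $1\ominus x$ for "not". They can therefore test any fixed polynomial equation with integer coefficients, by comparing its positive and negative parts. They can also compute
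$$y\bmod 2^x=y\ominus \bigl(2^x\lfloor y/2^x\rfloor\bigr)\qquad\text{and}\qquad \langle x,y\rangle=\tfrac12(x+y)(x+y+1)+y .$$
Iterating this pairing gives bijections $\bar x\mapsto\langle\bar x\rangle$ from $\mathbb N^k$ to $\mathbb N$, with $x_i\le\langle\bar x\rangle$ for all $i$.

With division by a variable we would obtain every elementary function [9], and in particular could unpack $\langle\bar x\rangle$. We know no way to divide by a variable in a bounded number of forced resolutions. Instead, Bob will unpack Alice's number for us. For $j\ge 0$, define the *$j$-th digit of $n$ at width $m$* to be
$$\lfloor n/2^{jm}\rfloor\bmod 2^m .$$
A shift program can compute it. Since $m<2^m$, we have the following.

**Observation 1.** *Every finite list of numbers that are at most $m$ is the list of the first digits of some $n$ at width $m$.*

## 3 "Loop-Free" *Magic: the Gathering*

**Theorem 5.** *Given a shift program with $s$ instructions that computes $F(a_1,b_1,\dots,a_n,b_n)$, one can compute an $n$-move position of length $O(s+n)$ that is played as follows. In round $i$, Alice and Bob simultaneously choose $a_i,b_i\in\mathbb N$, and these are revealed. Alice wins if $F>0$, and Bob wins if $F=0$. There are no chance events. The value of each constant in the program affects the board and stack only through the number of counters on one creature.*

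*Proof.* We describe the position here and show how to reach it in Section 5. Card texts are abridged to the parts that matter.

**The board.** It is Alice's main phase, and both players have $-1$ life. Each player controls one of each of the following.

* **Platinum Angel** ("You can't lose the game and your opponents can't win the game").
* **Greven, Predator Captain** ("Greven gets +X/+0, where X is the amount of life you've lost this turn").
* **Hornet Nest** ("Whenever Hornet Nest is dealt damage, create that many 1/1 green Insect creature tokens").
* **Spidersilk Armor** ("Creatures you control get +0/+1").

Bob also controls the *registers*. Each is a **Hungering Hydra**, a 0/0 creature with "Whenever Hungering Hydra is dealt damage, put that many +1/+1 counters on it." The *value* of a register is its number of counters, which equals its power. The Armor keeps its toughness positive. Registers for constants start with those values, and all others start at $0$.

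Alice also controls four *models*.

* **Haunter of Nightveil** ("Creatures your opponents control get −1/−0").
* **Ghosts of the Innocent** ("If a source would deal damage to a permanent or player, it deals half that damage, rounded down, instead").
* **Angrath's Marauders** ("If a source you control would deal damage to a permanent or player, it deals double that damage instead").
* **Immerwolf**, a 2/2 Wolf ("Each other creature you control that's a Wolf or a Werewolf gets +1/+1").

Each model has been disabled by **Turn to Frog** ("Until end of turn, target creature loses all abilities and becomes a blue Frog with base power and toughness 1/1"). After that, every creature listed above has received **Withstand Death** ("Target creature gains indestructible until end of turn"). Neither effect is copiable. So the models do nothing, while a copy of a model has the printed types and abilities and can be destroyed. The game will end during this turn, so neither effect expires.

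The only other permanents are leftovers from the set-up that play no further part: ten tapped **Islands**, a **Vedalken Orrery** and two **Eternal Witnesses**.

**The stack.** The program consists of copies of the following spells. Alice controls them all, and their targets have already been chosen.

* **Goblin Game** ("Each player hides at least one item, then all players reveal them simultaneously. Each player loses life equal to the number of items they revealed. The player who revealed the fewest items then loses half their life, rounded up. If two or more players are tied for fewest, each loses half their life, rounded up").
* **Deadshot** ("Tap target creature. It deals damage equal to its power to another target creature").
* **Mystic Reflection** ("Choose target nonlegendary creature. The next time one or more creatures or planeswalkers enter this turn, they enter as copies of the chosen creature").
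* **Moonlight Hunt** ("Choose target creature you don't control. Each creature you control that's a Wolf or a Werewolf deals damage equal to its power to that creature").
* **Day of Judgment** ("Destroy all creatures").
* **Unsummon** ("Return target creature to its owner's hand").

Neither player has mana, a way to produce it, or a free spell or ability. Both must therefore always pass priority, and the stack resolves from the top down. We list spells in the order in which they resolve.

Write $x\triangleright z$ for a Deadshot that makes $x$ deal damage to $z$. It works whether or not $x$ is already tapped. If $z$ is a register, it survives the damage, and its trigger adds the amount dealt to its value before the next spell resolves. If $x$ has power at most $0$, no damage is dealt.

**Input.** Let $g_A$ and $g_B$ be the two Grevens. Each round uses four new registers $p,q,p',q'$ and the block
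$$g_A\triangleright p,\quad g_B\triangleright q,\quad \textbf{Goblin Game},\quad g_A\triangleright p',\quad g_B\triangleright q'.$$
Suppose the players hide $a+1$ and $b+1$ items. Their life totals are negative, so losing half of their life costs them nothing (rule 107.1b). They therefore lose exactly $a+1$ and $b+1$ life, and
$$a=p'\ominus(p+1),\qquad b=q'\ominus(q+1).$$
The $n$ input blocks come first. We prepend the calculation of the $a_i$ and $b_i$ to the given program, which adds $O(n)$ instructions.

**Arithmetic.** Let $z$ be a new register. The block $x\triangleright z,\ y\triangleright z$ gives it the value $x+y$.

For the other operations, suppose first that $x\ge1$. Choose a model $M$, a player $P$ and a *probe* from one row of Table 1, and use the block
$$\textbf{Mystic Reflection}\text{ on }M,\quad x\triangleright(P\text{'s Nest}),\quad\text{probe},\quad\textbf{Day of Judgment}.$$

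*Table 1: The arithmetic blocks.*

| Model $M$ | Player $P$ | Probe | New value of $z$ |
|---|---|---|---|
| Haunter of Nightveil | Alice | $y\triangleright z$ | $y\ominus x$ |
| Ghosts of the Innocent | Alice | $y\triangleright z$ | $\lfloor y/2^x\rfloor$ |
| Angrath's Marauders | Bob | $y\triangleright z$ | $y\,2^x$ |
| Immerwolf | Alice | Moonlight Hunt on $z$ | $x(x+1)$ |

No copy of a model exists when the block starts, so the Nest is dealt exactly $x$ damage. Its trigger creates $x$ tokens at once. They enter under $P$'s control as copies of $M$, and because $x\ge1$ this uses up the effect of Mystic Reflection. The probe then works as follows.

1. With $x$ Haunters, Bob's register $y$ has power $y-x$, so it deals $y\ominus x$ damage.
2. With $x$ Ghosts, the damage is halved and rounded down $x$ times, which gives $\lfloor y/2^x\rfloor$.
3. With $x$ Marauders, the damage is doubled $x$ times, because Bob controls its source $y$.
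4. With $x$ Immerwolves, Alice has exactly $x$ Wolves, since the model is a Frog. Each has power $x+1$. They deal their damage simultaneously, so $z$ triggers once, for $x(x+1)$.

Day of Judgment then destroys the tokens, and on the first occasion the Witnesses. This triggers nothing. The block has changed the value of no register except $z$, and it has used at most six resolutions.

To allow $x=0$ and to obtain products, put $h(x)=(x+1)(x+2)$, which is the last row of the table applied to $x+1$, and use
$$y\ominus x=(y+1)\ominus(x+1),\qquad \Bigl\lfloor \frac y{2^x}\Bigr\rfloor=\Bigl\lfloor\frac{y+y}{2^{x+1}}\Bigr\rfloor,\qquad y\,2^x=\Bigl\lfloor\frac{y\,2^{x+1}}{2}\Bigr\rfloor,$$
$$2xy=\bigl(h(x+y)+2\bigr)\ominus\bigl(h(x)+h(y)\bigr).$$
Every instruction therefore takes a bounded number of blocks.

**Output.** Let $r$ be the register that holds $F$. The last block is:

1. Mystic Reflection on Alice's Angel;
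2. $r\triangleright$ (Alice's Nest);
3. Unsummon on Alice's original Angel;
4. Unsummon on Bob's Angel.

The first two spells give Alice $F$ new Platinum Angels. If $F=0$, the third spell leaves her with negative life and no Angel, so she loses. If $F>0$, she survives it, and the fourth spell makes Bob lose in the same way.

The only moves were the $n$ Goblin Games, and there were $O(s+n)$ resolutions. ∎

Each resolution here comes with a bounded number of priority passes and rounds of state-based actions. Counting those too would change the length by only a constant factor.

## 4 Two-Player *Magic: the Gathering* at Bounded Length

### 4.1 Forced Wins

**Question 1 (traditional mate-in-$n$).** Given an $n$-move position of bounded length, does Alice have a deterministic strategy that wins whatever Bob does?

**Theorem 2 (restated).** *For some constant $C$ and every $n\ge1$, this problem is $\Sigma^0_{2n-1}$-hard on $n$-move positions of length at most $Cn$.*

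*Proof.* In a position from Theorem 5, a deterministic strategy fixes $a_i$ from the earlier rounds and must cope with every $b_i$. So Alice can force a win if and only if
$$\exists a_1\forall b_1\cdots\exists a_n\forall b_n\quad F>0. \tag{1}$$

Apply (F1) to a universal recursively enumerable relation to get a polynomial $U(d,w,\bar x)$ with $k$ unknowns. For every $\Sigma^0_{2n-1}$ set $S$ there is a $d$ such that
$$e\in S\iff\exists a_1\forall b_1\cdots\exists a_{n-1}\forall b_{n-1}\,\exists\bar x\quad U(d,w,\bar x)=0,$$
where $w=\langle e,a_1,b_1,\dots,a_{n-1},b_{n-1}\rangle$.

Define $F$ as follows. Let $\bar x$ be the first $k$ digits of $b_n$ at width $a_n$. Put $F=0$ if $\langle\bar x\rangle=a_n$ and $U(d,w,\bar x)\ne0$, and put $F=1$ otherwise. This is a shift program with $O(n)$ instructions, in which $d$ and $e$ are constants.

For each $a_n$ there is exactly one tuple $\bar x$ with code $a_n$. Its entries are at most $a_n$, so Bob can present it by Observation 1. Hence $F>0$ holds for all $b_n$ if and only if $a_n$ codes a solution of $U(d,w,\bar x)=0$. Thus (1) holds if and only if $e\in S$. ∎

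Formula (1) is $\Sigma^0_{2n}$, so for these positions the bound is within one quantifier of the truth.

### 4.2 Optimal Play

**Question 2.** Given a one-move position of bounded length, does Alice have a mixed strategy with guarantee at least $1/2$?

Alice will name a node of the tree $T_e$, and Bob will name a test. The tests force every node that she plays with positive probability to have a child that she also plays with positive probability. Her distribution must then contain an entire infinite path, although any one game shows only a single node.

**Numbering the nodes.** Every $m\ge1$ can be written uniquely as
$$m=2^p\bigl(2\langle y,z\rangle+1\bigr). \tag{2}$$
We call $m$ a *child* of $p$, with *label* $y$ and *certificate* $z$. Since $p<m$, this arranges $\mathbb N$ as a rooted tree with root $0$. A shift program can test the child relation without unpacking $m$, because
$$m\text{ is a child of }n\iff m\bmod 2^{n+1}=2^n. \tag{3}$$

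Let $\operatorname{seq}(0)$ be the empty sequence, and let $\operatorname{seq}(m)=\operatorname{seq}(p)^\frown y$ for $m$ as in (2). By (F1) there is a single polynomial $Q$ such that, for all $e,p,y$,
$$\operatorname{seq}(p)^\frown y\in T_e\iff\exists\bar x\in\mathbb N^k\quad Q(e,p,y,\bar x)=0 .$$

Fix $e$. Call $0$ *good*, and call $m$ as in (2) *good* if $z$ is the least code $\langle\bar x\rangle$ of a solution of $Q(e,p,y,\bar x)=0$. All other numbers are *bad*. So $p$ has exactly one good child with label $y$ if $\operatorname{seq}(p)^\frown y\in T_e$, and none otherwise.

Let $S_e$ be the set of good numbers all of whose ancestors are good. By induction on depth, $\operatorname{seq}$ is an isomorphism of rooted trees from $S_e$ onto $T_e$. Its inverse is computable, since the least certificates can be found by search.

Say that $n$ *refutes* $m$ if the first $2k+2$ digits of $n$ at width $m$, read as $(p,y,\bar x,\bar x')$, satisfy both of the following:

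* $m=2^p\bigl(2\langle y,\langle\bar x\rangle\rangle+1\bigr)$;
* either $Q(e,p,y,\bar x)\ne0$, or $Q(e,p,y,\bar x')=0$ and $\langle\bar x'\rangle<\langle\bar x\rangle$.

A fixed shift program tests this, given $e$, $m$ and $n$.

**Lemma 1.** *A number $m$ is bad if and only if some $n$ refutes it.*

*Proof.* If $n$ refutes $m$, the first condition shows that $m\ge1$ and identifies its parent, label and certificate. The second says that the certificate is not the least code of a solution.

Conversely, let $m$ be bad, and take $p$, $y$ and $z=\langle\bar x\rangle$ from (2). If $\bar x$ is not a solution, put $\bar x'=\bar0$. Otherwise let $\bar x'$ be a solution with a smaller code. All entries of $(p,y,\bar x,\bar x')$ are at most $m$, so Observation 1 supplies $n$. ∎

**The game.** Write the numbers chosen by Alice and Bob as
$$a=4m+u,\qquad b=16n+2t+v,$$
with $u\in\{0,1,2,3\}$, $t\in\{0,\dots,7\}$ and $v\in\{0,1\}$. Table 2 decides some plays outright. In every other play, Alice wins if $u+v$ is even and Bob wins if it is odd.

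*Table 2: Bob's tests.*

| Test | Alice wins outright if | Alice loses outright if |
|---|---|---|
| $t\in\{0,1,2,3\}$ | $m=n$ and $u\equiv t+1\pmod 4$ | $m=n$ and $u=t$ |
| $t=4$ | $m$ is a child of $n$ | $m=n$ and $u\le1$ |
| $t=5$ | $m=n$ and $u\le1$ | $m$ is a child of $n$ |
| $t=6$ | never | $n$ refutes $m$ |
| $t=7$ | never | never |

The two conditions in each row exclude each other. By (3) and Section 2.1, a single shift program computes the winner, with $e$ as one of its constants. Let $G_e$ be the position that Theorem 5 produces from it. These are one-move positions, their lengths have a bound $N$ independent of $e$, and their boards and stacks differ only in the register holding $e$.

For a mixed strategy $\mu$ of Alice, write $\mu(m,u)$ for the probability of $4m+u$. The *weight* of $m$ is $w(m)=\sum_u\mu(m,u)$.

**Lemma 2.** *The strategy $\mu$ has guarantee at least $1/2$ in $G_e$ if and only if*

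1. *$\mu(m,u)=w(m)/4$ for all $m$ and $u$;*
2. *$w(m)=0$ for every bad $m$; and*
3. *for every $n$, the children of $n$ have total weight $w(n)/2$.*

*Proof.* Fix $n$ and $t$, and let $W$ and $L$ be the sets of Alice's choices that win and lose outright. Any other choice wins for exactly one value of $v$. So Alice's winning probability, averaged over the two values of $v$, is
$$\tfrac12+\tfrac12\bigl(\mu(W)-\mu(L)\bigr). \tag{4}$$

Suppose the guarantee is at least $1/2$. Then $\mu(W)\ge\mu(L)$ for all $n$ and $t$. The tests $t\le3$ give
$$\mu(n,0)\le\mu(n,1)\le\mu(n,2)\le\mu(n,3)\le\mu(n,0),$$
which is condition 1. The test $t=6$ and Lemma 1 give condition 2. The tests $t=4$ and $t=5$ show that the children of $n$ have total weight $\mu(n,0)+\mu(n,1)=w(n)/2$, which is condition 3.

Conversely, assume condition 1. For fixed $n$, $t$ and $m$, the values of $u$ not decided outright are all four, none, or two that are consecutive modulo $4$. In each case equally many are even and odd. Hence (4) is Alice's winning probability for each value of $v$ separately. Conditions 1–3 give $\mu(W)=\mu(L)$ in every row, so she wins with probability exactly $1/2$ against every $b$. ∎

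**Lemma 3.** *(a) Every path $f$ of $T_e$ computes a strategy $\mu_f$ with guarantee $1/2$.*

*(b) Every oracle that computes a strategy with guarantee at least $1/2$ computes a path of $T_e$.*

*(c) If $f$ is the only path of $T_e$, then $\mu_f$ is the only strategy with guarantee at least $1/2$.*

*Proof.* (a) Let $0=m_0<m_1<\cdots$ be the elements of $S_e$ corresponding to the prefixes of $f$. This sequence is increasing and computable from $f$, so $f$ decides membership in it. Put $\mu_f(m_d,u)=2^{-d-3}$ for all $d$ and $u$, and give every other choice probability $0$. The probabilities sum to $1$ and satisfy Lemma 2.

(b) Let $\mu$ satisfy Lemma 2. By condition 3, the parent of a number of positive weight has positive weight. So $w(0)>0$, and by condition 2 every number of positive weight lies in $S_e$. Condition 3 also shows that every number of positive weight has a child of positive weight. The oracle can find such a child by approximating the weights of all children in parallel until one is seen to be positive. Repeating this from $0$ gives an infinite chain in $S_e$, whose labels form a path of $T_e$.

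(c) By the argument for (b), every number of positive weight lies on an infinite chain in $S_e$. If $f$ is the only path, the weight is therefore concentrated on $m_0,m_1,\dots$. Condition 3 gives $w(m_{d+1})=w(m_d)/2$, so $w(m_d)=2^{-d-1}$. Condition 1 then gives $\mu=\mu_f$. ∎

*Proof of Theorem 3.* By Lemma 3, Alice can guarantee $1/2$ in $G_e$ if and only if $T_e$ has a path. This condition is $\Sigma^1_1$-complete by (F2).

It remains to find the value. Bob guarantees $1/2$ by playing $t=7$ with $v$ uniformly random. For Alice, fix $d\ge1$. Since $T_e$ contains a sequence of length $d$, there is a chain $0=m_0,\dots,m_d$ in $S_e$. Put $w(m_j)=2^{-j-1}$ for $j<d$ and $w(m_d)=2^{-d}$, and choose $u$ uniformly. Conditions 1 and 2 of Lemma 2 hold. Condition 3 fails only at $m_{d-1}$ and $m_d$, each time by $2^{-d-1}$. By (4), this strategy guarantees at least $\frac12-2^{-d-2}$. Since $d$ is arbitrary, the value is $1/2$. ∎

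*Proof of Theorem 4.* The optimal strategies in $G_e$ are exactly those with guarantee $1/2$. By (F2) and (F3), some $T_e$ has a unique path $f\equiv_T\emptyset^{(\alpha)}$. By Lemma 3, $\mu_f$ is then the unique optimal strategy, and an oracle computes it if and only if it computes $f$.

For the second claim, choose $T_e$ with paths but no hyperarithmetic path. Alice has an optimal strategy by Lemma 3(a), and by Lemma 3(b) no hyperarithmetic oracle computes one. ∎

The difficulty lies in playing *exactly* optimally. As the proof of Theorem 3 shows, Alice can come within any $\varepsilon>0$ of the value using finitely many numbers.

### 4.3 Upper Bounds

Regard a position as a countable extensive-form game in which the players remember what they have seen and done. Say that a class of positions has *arithmetic rules* if the legal histories, the player to move, the information sets, the chance probabilities and the results are arithmetically definable, uniformly in the position. This holds for the positions of Theorem 5. For *Magic* as a whole it is an assumption, in the spirit of the first two conjectures of [1]. Score a win as $1$, a draw as $1/2$ and a loss as $0$.

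**Proposition 1.** *Consider a class of positions with arithmetic rules in which every play is finite.*

*(a) Whether Alice can guarantee an expected score of at least $1/2$ is a $\Sigma^1_1$ property.*

*(b) If Alice's number of decisions is bounded by a constant, then whether she can force a win is an arithmetic property.*

*Proof.* (a) By perfect recall we may describe Alice's strategy $\sigma$ by a distribution on the actions at each of her information sets. For a completed play $h$, let $p_\sigma(h)$ be the product of the probabilities of her actions and of the chance events along $h$, and let $s(h)$ be Bob's score. Against a deterministic strategy $\tau$, Bob's expected score is the sum of $p_\sigma(h)s(h)$ over the plays consistent with $\tau$. Randomising cannot help him against a fixed $\sigma$.

Call a finite set $H$ of plays *compatible* if Bob never takes two different actions at the same information set within it. These are exactly the finite sets consistent with some $\tau$. The terms of the sum are nonnegative, and the two expected scores add to $1$ because every play ends. So $\sigma$ guarantees $1/2$ if and only if
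$$\sum_{h\in H}p_\sigma(h)s(h)\le\tfrac12\quad\text{for every compatible finite }H .$$
This is arithmetic in $\sigma$, so the existence of $\sigma$ is $\Sigma^1_1$.

(b) Call an information set of Alice *safe* if it has an action with two properties: she wins every play in which that action is her last decision, and every information set at which she can next decide is safe. If she has at most $\ell$ decisions, this recursion unfolds in $\ell$ steps into one arithmetic formula. She can force a win if and only if she wins every play in which she makes no decision and all of her first information sets are safe. ∎

Thus, among terminating positions with arithmetic rules, one simultaneous move is already as hard as any number of moves.

## 5 Playability in the Real World

**Proposition 2.** *Every position of Theorem 5 arises in a legal game in which Alice plays the deck in Table 3 and Bob plays 60 Plains.*

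*Table 3: A 60-card Legacy deck.*

| Engine | Set-up | Board | Program |
|---|---|---|---|
| 27 Island | 1 Cackling Counterpart | 2 Platinum Angel | 1 Goblin Game |
| 1 Omniscience | 1 Donate | 2 Greven, Predator Captain | 1 Deadshot |
| 1 Enter the Infinite | 1 Turn to Frog | 2 Hornet Nest | 1 Mystic Reflection |
| 2 Eternal Witness | 1 Withstand Death | 2 Spidersilk Armor | 1 Moonlight Hunt |
| 1 Ghostly Flicker | 1 Battlegrowth | 1 Hungering Hydra | 1 Day of Judgment |
| 1 Vedalken Orrery | 1 Lightning Bolt | 1 Haunter of Nightveil | 1 Unsummon |
| 1 Twincast | 1 Disenchant | 1 Ghosts of the Innocent | |
| | | 1 Angrath's Marauders | |
| | | 1 Immerwolf | |

*Proof.* Bob takes no voluntary action. With a suitable draw, Alice plays ten Islands in ten turns and taps them all for **Omniscience**, which lets her cast spells from her hand for free. Everything else happens in that main phase. She draws her library with **Enter the Infinite** and puts back an Island.

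She casts both copies of **Eternal Witness** ("When Eternal Witness enters, you may return target card from your graveyard to your hand"). **Ghostly Flicker** exiles the two Witnesses and returns them. Their triggers recover Ghostly Flicker and one other card. This combination, well known to players, lets her reuse any spell as often as she likes, even while the stack is not empty. She proceeds as follows.

1. She casts an Armor, an Angel, a Nest and a Greven, and gives each to Bob with **Donate**. She then casts the second copy of each for herself.
2. She casts each model and immediately casts Turn to Frog on it.
3. She casts Hungering Hydra with $X=0$ and makes the required token copies with **Cackling Counterpart**. She sets the constants with **Battlegrowth**, which adds one +1/+1 counter, and donates all the Hydras.
4. She casts Withstand Death on every creature except the Witnesses. She casts **Lightning Bolt** seven times at each player, taking both from $20$ life to $-1$.
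5. She casts **Vedalken Orrery**, which lets her cast sorceries whenever she could cast instants. Keeping priority, she casts the six program spells with any legal targets.
6. She builds the program from its last spell to its first. For each spell, she resolves **Twincast** ("Copy target instant or sorcery spell. You may choose new targets for the copy") on the appropriate original, and then recovers Twincast. She receives priority after each resolution and never passes with a program spell on top, so none resolves early.
7. She destroys Omniscience with **Disenchant**.

Alice's lands are tapped and Bob has none in play, so this is the required position. The six originals lie below the program, and the game ends before they can resolve. ∎

From this position on there is no loop to shortcut, and the rule that declares a mandatory infinite loop a draw is never needed. Given the numbers named, a judge can always calculate the winner. The set-up and the token counts are still far too large for a physical table.

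## 6 Conclusions and Future Work

Deciding whether a player can guarantee even odds in *Magic* is $\Sigma^1_1$-hard with one simultaneous move and a bounded number of resolutions remaining. This is the highest possible complexity for terminating positions with arithmetic rules. Three questions remain.

1. Is traditional mate-in-$n$ also $\Sigma^0_{2n}$-hard at bounded length? A forced way to divide by a variable in boundedly many resolutions would close the gap.
2. Can Menacing Ogre replace Goblin Game in Theorem 3? Our proof needs the board to record both numbers, and the Ogre records only the larger.
3. How small can $N$ be? Our constant comes from a universal Diophantine equation, and we have not tried to optimise it.

## Appendix A: The Rules We Use

A general introduction to the game is in the appendix of [1]. Rule numbers refer to [13].

**The stack.** Spells and triggered abilities wait on a last-in, first-out stack. The top object resolves when both players pass priority in succession. A player who casts a spell receives priority again, and the active player receives it after each resolution (117.3, 117.4). An ability that triggers during a resolution goes on the stack before anything else resolves (603.3).

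**Damage.** An indestructible creature survives lethal damage and effects that say "destroy" (702.12). A source that would deal $0$ damage deals none and triggers nothing (120.8). An ability worded "whenever this creature is dealt damage" treats simultaneous damage from several sources as one event (603.2c, 700.1). Each replacement effect modifies a given event at most once (614.5).

**Copies.** A copy takes the printed characteristics of the original, as modified by other copy effects. It ignores counters and effects such as those of Turn to Frog and Withstand Death (707.2).

**Life and losing.** Life totals may be negative. If the amount of life to be lost or damage to be dealt is calculated to be negative, zero is used (107.1b). A player with at most $0$ life loses the next time state-based actions are checked, unless an effect prevents it (704.5a). The other player then wins, regardless of any effect saying that they can't (104.2a).
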